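# An Elementary Proof of Global Convergence for the Hybrid Method of Combinatorial Search and Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid method of Yuan, Shen and Zheng treats binary and sparse optimization problems by solving a proximal subproblem exactly on a random set of $k$ coordinates. Their main theorem asserts convergence to a block-$k$ stationary point and bounds the number of changes along the way. One-dimensional examples show that its statement needs three corrections. We prove the corrected theorem by elementary means. Descent, stationarity and the counting bounds each take a few lines, and the counts improve by the factor $n/k$. Convergence of the whole sequence, which the original proof does not establish, follows from one trace inequality that we prove in full. The argument needs no thresholding formula, supermartingale theorem, strong convexity or Kurdyka–Łojasiewicz property.

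## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\ F(x)\triangleq f(x)+h(x),\tag{1}$$
where $f$ is convex and $\nabla f$ is $L$-Lipschitz. Write $I_S$ for the function equal to $0$ on $S$ and $+\infty$ elsewhere. The two principal choices of $h$ are
$$h_{\rm binary}\triangleq I_{\{-1,1\}^n},\qquad h_{\rm sparse}\triangleq\lambda\|\cdot\|_0+I_{[-\rho,\rho]^n},$$
with $\lambda,\rho\in(0,\infty)$. Their cardinality constrained variants, for an integer $1\le s\le n$, are
$$h_{\text{binary-c}}\triangleq I_{\{x\in\{0,1\}^n:\ \sum_i x_i=s\}},\qquad h_{\text{sparse-c}}\triangleq I_{\{x:\ \|x\|_0\le s\}}.$$

Yuan, Shen and Zheng (2017) proposed a hybrid method for (1). Our subject is their Theorem 1, on its global convergence. Four lines of earlier analysis are relevant.

**The Original Analysis.** The original proof combines sufficient decrease with a hierarchy of optimality conditions and the hard thresholding formula. It passes from vanishing steps to convergence without an argument. It also applies the identity $\mathbb E\|v_B\|^2=\frac kn\|v\|^2$ to a vector $v$ that depends on the random set $B$. The sparse case is restated in Yuan, Shen and Zheng (2020).

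**Supermartingale Analysis.** The closest other work is Patrascu and Necoara (2014), on $\ell_0$ regularized problems with disjoint blocks. Using the Robbins–Siegmund lemma, they show that cluster points are almost surely stationary in a proximal sense. They also obtain linear convergence under strong convexity. The idea of counting support changes through a lower bound on the nonzero entries appears in Lu (2014), and we use it as the original proof does.

**Kurdyka–Łojasiewicz Analysis.** Attouch, Bolte and Svaiter (2013) deduce finite length from sufficient decrease, a gradient bound and the Kurdyka–Łojasiewicz (KL) property. Yang (2026) carries this out for randomized block proximal linearization. We borrow the pairing of decrease with a gradient bound. The KL property, however, does not follow from the hypotheses of (1).

**Distance-Based Analysis.** For convex problems, randomized forward–backward iterates converge by stochastic Fejér monotonicity (Combettes and Pesquet, 2015; Salzo and Villa, 2019). Proximal gradient iterates are self-contracted (Böhm and Daniilidis, 2020), and bounded self-contracted paths have finite length (Manselli and Pucci, 1991; Daniilidis et al., 2015). These results concern other updates than exact block minimization, whose cyclic version without a proximal term can fail to converge on smooth convex functions (Bolte and Pauwels, 2022).

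We make three contributions. **(i)** We identify the corrections that the theorem requires (Section 3). **(ii)** We obtain descent, stationarity and sharper counting bounds directly from the optimality of each step (Section 4). **(iii)** We prove that the iterates have finite expected length, and so converge, with no further assumption on $f$ (Section 4).

## 2 The Hybrid Algorithm

Fix $\theta>0$, $1\le k\le n$ and a feasible point $x^0$, meaning $h(x^0)<\infty$. Norms without a subscript are Euclidean.

> **Algorithm 1** (Yuan, Shen and Zheng, 2017). For $t=0,1,2,\dots$:
>
> (S1) Draw a $k$-element set $B_t\subseteq\{1,\dots,n\}$ uniformly and independently of the past.
>
> (S2) Let $x^{t+1}$ minimize $F(z)+\frac\theta2\|z-x^t\|^2$ over all $z$ that agree with $x^t$ outside $B_t$.

A minimizer exists because the objective is lower semicontinuous and coercive. Ties may be broken by any rule that does not use future draws. We write $r_t\triangleq\|x^{t+1}-x^t\|$.

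**• Free Coordinates and Patterns.** Let $\Sigma$ be $\{-1,1\}$, $\{0,\pm\rho\}$, $\{0,1\}$ or $\{0\}$ for $h_{\rm binary}$, $h_{\rm sparse}$, $h_{\text{binary-c}}$ or $h_{\text{sparse-c}}$, respectively. Coordinate $i$ of a feasible point $x$ is *free* if $x_i\notin\Sigma$. The *pattern* of $x$ is obtained by replacing each free entry by the symbol $*$. There are at most $4^n$ patterns, and feasible points with the same pattern have the same value of $h$.

**• The First-Order Condition.** A small change of a free entry leaves $h$ unchanged. Hence (S2) gives
$$\nabla_if(x^{t+1})+\theta(x^{t+1}_i-x^t_i)=0\qquad\text{if }i\in B_t\text{ is free in }x^{t+1}.\tag{2}$$

## 3 Optimality Analysis

We first determine what can be true of the limit.

**Definition 1** (Proximal Block-$k$ Stationary Point). A feasible point $\bar x$ is *proximal block-$k$ stationary* if
$$F(\bar x)\le F(z)+\tfrac\theta2\|z-\bar x\|^2\tag{3}$$
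for every $z$ that differs from $\bar x$ in at most $k$ coordinates.

**Remarks.** For disjoint blocks, this is the notion of strong local minimizer that Patrascu and Necoara (2014) attach to exact updates. Block-$k$ stationarity in the original sense is (3) without the quadratic term. For feasible $z$ that term is at most $2k\theta$ in the binary cases and at most $2k\theta\rho^2$ for $h_{\rm sparse}$. In the binary cases the two notions therefore coincide once $2k\theta$ is smaller than every positive difference between feasible values of $f$.

**A Running Example.** Take $n=k=1$ and $\theta=1$, so that there is no randomness.

**(a)** *The quadratic term in (3) is necessary.* Let $h=h_{\rm binary}$, $f(x)=x/2$ and $x^0=1$. Moving to $-1$ gains $1$ and incurs a proximal cost of $2$. The iterates stay at $1$, although $F(-1)<F(1)$.

Likewise, let $h=h_{\rm sparse}$, $f(x)=\frac12(x-1)^2$, $\lambda=\frac13$, $\rho=2$ and $x^0=0$. The subproblem has value $\frac12$ at zero and at least $\frac7{12}$ elsewhere. The iterates stay at $0$, although $F(1)<F(0)$.

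**(b)** *For $h_{\rm sparse}$, one must count changes of the support rather than of the iterate.* Start the last problem at $x^0=2$. When $x^t\in[1,2]$, the best nonzero candidate is $(1+x^t)/2$, with value at most $\frac7{12}$, while zero has value at least $1$. Thus $x^t=1+2^{-t}$ changes infinitely often, by arbitrarily small amounts. The appendix of the original paper already uses its count as a count of support changes.

**(c)** *For $h_{\text{sparse-c}}$, the steps need not vanish when $F$ is unbounded below.* With $s=1$ and $f(x)=x$, we get $r_t=1$ for all $t$.

These are the three corrections. We also adopt two readings. The original bound $\mathbb E[r_t^2]\ge2k/n$ is conditional on a change, as in its proof, since otherwise it contradicts $\mathbb E[r_t]\to0$. The quantity $\min|x^0|$ ranges over the nonzero entries, which can only strengthen the claim.

## 4 Convergence Analysis

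The following deterministic lemma is used only to show that the limit exists. Its potential function adapts the mean width argument of Manselli and Pucci (1991). Related reductions of dimension occur in Stepanov and Teplitskaya (2017) and in Argue et al. (2019).

**Lemma 1 (A Trace Inequality).** *For every $n\ge0$ and $\epsilon>0$ there is a constant $C(n,\epsilon)>0$ with the following property. Let*
$$M_{pq}=\langle u_p,y_q\rangle+\alpha_p+\gamma_q\qquad(1\le p,q\le m),$$
*where $u_p,y_q\in\mathbb R^n$, $\|u_p\|\le1$ and $\alpha_p,\gamma_q\in\mathbb R$. Suppose that $M_{pp}\ge0$ for all $p$ and $M_{pq}\le0$ for $p<q$. Then*
$$\operatorname{tr}M\le\epsilon\,\ell+C(n,\epsilon)\,\Delta,\qquad\text{where }\ \ell\triangleq\sum_{q<m}\|y_{q+1}-y_q\|,\quad\Delta\triangleq\max_{p,q}M_{pq}.$$

**Proof.** Let $\ell_q$ be the length of the path $y_1,\dots,y_q$. For an interval of indices $I=[a,b]$, put $\ell_I\triangleq\ell_b-\ell_a$. Let $\operatorname{tr}_I$ and $\Delta_I$ be the trace and the largest entry of $(M_{pq})_{p,q\in I}$. The terms $\alpha$ and $\gamma$ cancel in the following two expressions, so for $p,q\in I$,
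$$\operatorname{tr}_I-(M_{a,a+1}+\dots+M_{b-1,b}+M_{ba})\le2\ell_I,\qquad M_{pp}+M_{qq}-M_{pq}-M_{qp}\le2\ell_I.$$
By the sign conditions,
$$\operatorname{tr}_I\le\Delta_I+2\ell_I,\qquad -M_{pq}\le\Delta_I+2\ell_I.\tag{4}$$

We use induction on $n$. For $n=0$, (4) gives $C=1$. For $n\ge1$, put $C'\triangleq C(n-1,\epsilon/2)$ and $\tau\triangleq\min(1,\epsilon/(6C'))$.

Cut $[1,m]$ from left to right into *windows* $I=[a,b]$, each time taking the largest $b$ with $\tau\ell_I\le\Delta_I$. The choice $b=a$ always qualifies. Every window but the last has $\Delta_I\le\Delta_{[a,b+1]}<\tau(\ell_{b+1}-\ell_a)$. Therefore
$$\sum_I\Delta_I\le\tau\ell+\Delta.\tag{5}$$
Call a window *thin* if all $u_p$ with $p\in I$ lie within distance $\tau$ of one affine hyperplane, and *thick* otherwise.

*Thin windows.* There are a unit vector $e$ and a number $c$ such that $\xi_p\triangleq\langle u_p,e\rangle-c$ satisfies $|\xi_p|\le\tau$ on $I$. For $p,q\in I$ define
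$$M'_{pq}\triangleq M_{pq}-\xi_p\langle e,y_q-y_p\rangle-\tau(\ell_q-\ell_p).$$
This matrix has the form in the lemma, with $u_p$ and $y_q$ replaced by their projections onto $e^\perp$. The diagonal is unchanged, $M'_{pq}\le M_{pq}\le0$ for $p<q$, and all entries are at most $\Delta_I+2\tau\ell_I\le3\Delta_I$. The induction hypothesis gives $\operatorname{tr}_I\le\frac\epsilon2\ell_I+3C'\Delta_I$. By (5), the thin windows contribute at most $\epsilon\ell+3C'\Delta$ to the trace.

*Thick windows.* Consider the convex functions
$$H_a(u)\triangleq\max_{1\le q\le m}\big(\langle u,y_q\rangle+\gamma_q-\Delta\cdot\mathbf 1_{q<a}\big),\qquad 1\le a\le m+1.$$
They are nonincreasing in $a$, and $H_1-H_{m+1}=\Delta$.

Let $I=[a,b]$ be thick. We can select $n+1$ of its vectors $u_p$ so that each after the first is farther than $\tau$ from the affine hull of its predecessors. So $K\triangleq\operatorname{conv}\{u_p:p\in I\}$ has volume at least $\tau^n/n!$.

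Choose $i,j\in I$ with $M_{ij}=\Delta_I$. Since $j\ge a$, the convex function
$$\phi(u)\triangleq H_{b+1}(u)-\langle u,y_j\rangle-\gamma_j$$
satisfies $H_a-H_{b+1}\ge-\phi$. For $p\in I$ we have
$$\phi(u_p)=\max_q\,(M_{pq}-\Delta\cdot\mathbf 1_{q\le b})-M_{pj}\le-M_{pj}.$$
Hence $\phi(u_i)\le-\Delta_I$, and $\phi\le3\Delta_I/\tau$ on $K$ by (4). Convexity gives
$$\phi\le-\tfrac78\Delta_I+\tfrac38\Delta_I=-\tfrac12\Delta_I\qquad\text{on }(1-\tfrac\tau8)u_i+\tfrac\tau8K.$$
This set lies in the unit ball and has volume at least $v\triangleq(\tau^2/8)^n/n!$. Integrating and telescoping over the windows, we obtain
$$\frac v2\sum_{I\text{ thick}}\Delta_I\le\int_{\|u\|\le1}(H_1-H_{m+1})\,du\le2^n\Delta.$$
Finally, $\operatorname{tr}_I\le3\Delta_I/\tau$ by (4). The lemma follows with $C(n,\epsilon)=3C'+6\cdot2^n/(\tau v)$. ∎

We now prove the main theorem, with its parts numbered as in the original.

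**Theorem 1 (Global Convergence Properties).** *Algorithm 1 has the following properties.*

**(i)** *For all four choices of $h$,*
$$F(x^{t+1})-F(x^t)\le-\tfrac\theta2r_t^2.\tag{6}$$
*If $F$ is bounded below, which is automatic except for $h_{\text{sparse-c}}$, then $\mathbb E[r_t]\to0$.*

**(ii)** *For $h_{\rm binary}$, $h_{\rm sparse}$ and $h_{\text{binary-c}}$, we have $\mathbb E[\sum_tr_t]<\infty$. Almost surely, $x^t$ converges to a proximal block-$k$ stationary point $\bar x$. Moreover, $\mathbb E\|x^t-\bar x\|\to0$.*

**(iii)** *For $h_{\rm binary}$, every change of the iterate has $r_t^2\ge4\ge2k/n$. Almost surely, the number of changes is at most*
$$\frac{F(x^0)-F(\bar x)}{2\theta}\le\frac{n\,[F(x^0)-F(\bar x)]}{2k\theta}.$$

**(iv)** *For $h_{\rm sparse}$, put (with $\min\emptyset=\infty$)*
$$\delta\triangleq\min\Big(\rho,\ \sqrt{\tfrac{2\lambda}{\theta+L}},\ \min_{i:\,x_i^0\ne0}|x_i^0|\Big),\qquad D\triangleq\frac{k\theta\delta^2}{2n},\qquad\bar J\triangleq\frac{F(x^0)-F(\bar x)}D.$$
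*Every nonzero entry of every iterate has modulus at least $\delta$. Every change of the support has $r_t^2\ge\delta^2\ge k\delta^2/n$ and lowers $F$ by at least $\frac nkD\ge D$. Almost surely, the support changes at most $\frac kn\bar J\le\bar J$ times.*

**Proof.**

**(i)** Comparing $x^{t+1}$ with the candidate $x^t$ in (S2) gives (6). If $F$ is bounded below, summation gives $\sum_t\mathbb E[r_t^2]<\infty$, so $\mathbb E[r_t]\to0$.

**(ii)** *Existence of the limit.* The feasible set has a finite diameter $R$. Let $g^t$ equal $\nabla f(x^t)$ on the free coordinates of $x^t$ and zero elsewhere. Fix $T$ and put
$$\Lambda\triangleq\sum_{t=0}^Tr_t,\qquad\beta\triangleq\frac k{4n^2(L+\theta)}.$$
Call a time $t\le T$ *short* if $r_t\le\beta\|g^t\|_1$, and *long* otherwise.

We begin with the short times. For $i\in B_t$, (2) gives $|g_i^{t+1}|\le\theta r_t$. For $i\notin B_t$ the entry does not move, so $|g_i^{t+1}|\le|g_i^t|+Lr_t$. Since $B_t$ is independent of $g^t$,
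$$\mathbb E\|g^{t+1}\|_1\le(1-\tfrac kn)\,\mathbb E\|g^t\|_1+n(L+\theta)\,\mathbb E[r_t].$$
Summing over $t\le T$ and rearranging, we get
$$\mathbb E\Big[\sum_{t\text{ short}}r_t\Big]\le\beta\sum_{t=0}^T\mathbb E\|g^t\|_1\le\tfrac14\mathbb E[\Lambda]+\tfrac{\beta n}k\|g^0\|_1.\tag{7}$$

We turn to the long times. If $p<q$ and $x^p,x^q$ have the same pattern, then
$$\langle g^p,x^q-x^p\rangle\overset{(a)}\le f(x^q)-f(x^p)\overset{(b)}=F(x^q)-F(x^p)\overset{(c)}\le-\tfrac\theta2r_p^2.$$
Here $(a)$ holds by convexity, since the two points differ only in free coordinates; $(b)$ holds since $h(x^p)=h(x^q)$; and $(c)$ follows from (6). Lemma 1 therefore applies to the matrix
$$M_{pq}\triangleq\tfrac{\beta\theta}2r_p+\big\langle\beta g^p/r_p,\ x^q-x^p\big\rangle,$$
indexed by the long times with any one pattern. Its entries are at most $(1+\beta\theta)R$, and the path through these iterates has length at most $\Lambda$. Take $\epsilon=\beta\theta/4^{n+1}$ and sum over the at most $4^n$ patterns. This gives
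$$\sum_{t\text{ long}}r_t\le\tfrac12\Lambda+C_1,\tag{8}$$
where $C_1$ is deterministic and independent of $T$.

By (7) and (8), $\frac14\mathbb E[\Lambda]\le C_1+\frac{\beta n}k\|g^0\|_1$ for every $T$. Thus $\mathbb E[\sum_tr_t]<\infty$. So $x^t$ converges almost surely to a feasible point $\bar x$, and
$$\mathbb E\|x^t-\bar x\|\le\sum_{j\ge t}\mathbb E[r_j]\to0.$$

*Stationarity of the limit.* Almost surely, every $k$-element set $B$ is drawn infinitely often. Let $z$ be feasible and agree with $\bar x$ outside $B$. Let $z^t$ equal $z$ on $B$ and $x^t$ elsewhere. At the times when $B_t=B$, (S2) gives
$$f(x^{t+1})\le f(z^t)+\tfrac\theta2\|z^t-x^t\|^2+\big[h(z^t)-h(x^{t+1})\big].$$
For large $t$ the bracket is at most $h(z)-h(\bar x)$. Indeed, in the binary cases $x^t=\bar x$ eventually. For $h_{\rm sparse}$ the bracket equals $\lambda(\|z_B\|_0-\|x_B^{t+1}\|_0)$, and $\|x_B^{t+1}\|_0\ge\|\bar x_B\|_0$ eventually. Letting $t\to\infty$ along these times proves (3).

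**(iii)** By (6) and the lower semicontinuity of $F$, the limit in (ii) satisfies
$$\tfrac\theta2\sum_tr_t^2\le F(x^0)-F(\bar x).\tag{9}$$
Distinct points of $\{-1,1\}^n$ are at distance at least $2$. Each change thus contributes at least $2\theta$ to the left side.

**(iv)** Suppose that $i\in B_t$ and $0<|x_i^{t+1}|<\rho$. Setting this entry to zero lowers $h$ by $\lambda$. The function $f+\frac\theta2\|\cdot-x^t\|^2$ has an $(L+\theta)$-Lipschitz gradient, so by (2) it rises by at most $\frac{L+\theta}2|x_i^{t+1}|^2$. The optimality of $x^{t+1}$ forces
$$|x_i^{t+1}|^2\ge\frac{2\lambda}{L+\theta}.$$
Entries outside $B_t$ do not move, so by induction all nonzero entries have modulus at least $\delta$. A change of the support therefore has $r_t\ge\delta$, and (6) and (9) give the remaining claims. ∎

**Remarks.** The bounds in (iii) and (iv) hold along almost every run, so they also hold in expectation. Lemma 1 and the estimates (7) and (8) have no counterpart in the original proof, and they account for most of the length of ours. They are unnecessary in the two binary cases, where (6) already makes the iterates eventually constant.

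## 5 Additional Discussions

The original part (ii) concerns the two principal choices of $h$. It extends to $h_{\text{sparse-c}}$ as follows.

**Proposition 1 (The Sparsity Constrained Case).** *Let $h=h_{\text{sparse-c}}$ and $k\ge2$, and suppose that $\{x:F(x)\le F(x^0)\}$ is bounded. Then the conclusions of Theorem 1(ii) hold.*

**Proof.** The proof of finite expected length and convergence is unchanged, with $R$ the diameter of the level set. If $\|\bar x\|_0=s$, then $x^t$ eventually has the support of $\bar x$. The points $z^t$ above are then feasible, and the same argument gives (3).

For the remaining case, let $j_t$ index the $s$-th largest entry of $x^t$ in modulus, with ties broken by index. For each $i$, the event $\{i,j_t\}\subseteq B_t$ has probability at least $1/\binom nk$ given the past. Almost surely, it occurs infinitely often. At those times $x^t-x^t_{j_t}e_{j_t}+\alpha e_i$ is a feasible candidate in (S2) for every $\alpha\in\mathbb R$, where $e_i$ is the $i$-th coordinate vector.

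If $\|\bar x\|_0<s$, then $x^t_{j_t}\to0$, and in the limit
$$f(\bar x)\le f(\bar x+\alpha e_i)+\tfrac\theta2\alpha^2\qquad\text{for all }i\text{ and }\alpha.$$
Hence $\nabla f(\bar x)=0$. So $\bar x$ is a global minimizer and satisfies (3). ∎

**Remarks.** Neither hypothesis can simply be dropped. Example (c) shows that an unbounded problem may have no limit. For $k=1$, take $n=2$, $s=1$, $f(x)=\frac12x_1^2+\frac12(x_2-1)^2$ and $x^0=(1,0)$. Each update of the first entry multiplies it by $\theta/(1+\theta)$, so it never vanishes and the second entry can never move. The limit $(0,0)$ violates (3).

## 6 Conclusions

After three necessary corrections, the global convergence theorem for the hybrid method holds for every convex $f$ with Lipschitz gradient. Descent, stationarity and the lower bound on nonzero entries each come from testing the subproblem against one candidate. One trace inequality supplies convergence of the whole sequence. Its constant grows rapidly with $n$, so we claim no useful rate from it.

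## References

C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta and Y. T. Lee. A nearly-linear bound for chasing nested convex bodies. *SODA*, 2019.

H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137:91–129, 2013.

A. Böhm and A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201, 2020.

J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022.

P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 25:1221–1248, 2015.

A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *Journal of Geometric Analysis*, 25:1211–1239, 2015.

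Z. Lu. Iterative hard thresholding methods for $\ell_0$ regularized convex cone programming. *Mathematical Programming*, 147:125–154, 2014.

P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38:211–227, 1991.

A. Patrascu and I. Necoara. Iteration complexity analysis of random coordinate descent methods for $\ell_0$ regularized convex problems. arXiv:1403.6622, 2014.

S. Salzo and S. Villa. Parallel random block-coordinate forward-backward algorithm: a unified convergence analysis. arXiv:1906.07392, 2019.

E. Stepanov and Y. Teplitskaya. Self-contracted curves have finite length. *Journal of the London Mathematical Society*, 96:455–481, 2017.

W. Yang. Randomized block and parallel proximal linearization without mandatory sweeps. arXiv:2612.27491, 2026.

G. Yuan, L. Shen and W.-S. Zheng. A hybrid method of combinatorial search and coordinate descent for discrete optimization. arXiv:1706.06493, 2017.

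G. Yuan, L. Shen and W.-S. Zheng. A block decomposition algorithm for sparse optimization. *KDD*, 2020. arXiv:1905.11031.
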